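# Finite-Sample Inference on Sample Average Partial Effects and the Price of Polynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schäper (2025) shows that residualised least squares (R-OLS) identifies the average partial effect if the outcome is a polynomial of degree $M$ in the treatment and the treatment error has normal moments up to order $M+1$. This paper determines how far that result extends to finite-sample inference on the sample average partial effect. We assume a linear first stage whose error is independent of the units' characteristics and has a standardised density below a known multiple of the normal density. A widened robust interval then has guaranteed coverage with no bound on the outcomes, their moments or the heterogeneity of effects. Its dependence on $M$ is essentially unimprovable. With normal treatment errors and pure-noise outcomes, the shortest valid confidence set has expected length of order

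$$n^{-1/2}+n^{-1}\sqrt{\log n}\,\{(\Gamma_\alpha+o(1))M\}^{M/2},$$

where $\Gamma_\alpha$ is explicit and is about 374 at the 95% level. Root-$n$ inference therefore ends at $M\sim\log n/\log\log n$. The moment conditions themselves force this limit. A design that violates them reaches degrees of order $\log n$, the best order for any continuous design with finite moments.

**Keywords:** *average partial effect, finite-sample inference, lower bound, Remez inequality, ordinary least squares*

## 1 Introduction

This paper studies confidence intervals for the average partial effect (APE) of a continuous treatment $X=r(Z)+\nu$. In Schäper (2025), the outcome is a polynomial of degree $M$ in $X$ whose coefficients are arbitrary functions of the confounders $Z$. If the first $M+1$ moments of $\nu$ are those of a centred normal, a regression on $\nu$ identifies the APE. A normal $\nu$ thus delivers identification at every degree. The accompanying OLS inference is asymptotic and uses fourth moments of the outcome. We ask whether coverage can be guaranteed in the sample at hand, and whether the degree is still free.

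The question lies between two strands of work. The first estimates average effects of continuous treatments under heterogeneity (Stoker, 1986; Klyne and Shah, 2023; Schäper, 2025). Closest to our set-up, Harshaw et al. (2022) give each unit its own response function from a known linear space and derive unbiased estimators and conservative variance estimators. Intervals in this strand rest on large-sample approximations.

The second strand guarantees coverage in finite samples. Bahadur and Savage (1956) show that no informative guarantee exists for an unrestricted mean. Positive results typically use a known range for the outcome (Romano and Wolf, 2000; Gossner and Schlag, 2013; Sandoval et al., 2026). Permutation tests instead use an independence condition that excludes general effect heterogeneity (D'Haultfœuille and Tuvaandorj, 2024). The nearest result is Derumigny et al. (2025), who widen the usual OLS interval by an asymptotically negligible amount computed from known moment bounds. They need no model for the treatment and target a population coefficient, so their assumptions and ours are not nested.

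We show that the polynomial model can replace all such bounds when the treatment error is sufficiently spread out. A polynomial that is large on average is rarely small at a random point, so a unit with an extreme response curve tends to reveal itself. Theorem 1 turns this into an interval for the sample APE. It requires a linear first stage and an exogenous error with normal moments and a known density envelope. To our knowledge, it is the first interval for an average of heterogeneous effects that is valid in finite samples without outcome bounds or moment bounds and is asymptotically as short as the usual one.

A polynomial of high degree, however, can stay small over much of the treatment distribution and still have an enormous average slope. Theorem 2 shows that, under the moment conditions, this costs every valid procedure a term of order at least $(M/3)^{M/2}/n$. For normal errors it gives the exact base of this term. Theorem 3 shows that a different design reduces the cost to one that is exponential in $M$.

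Section 2 states the assumptions. Section 3 presents the interval and Section 4 the lower bounds. Section 5 gives a numerical illustration and Section 6 concludes.

## 2 Model Assumptions and Estimand

Fix $\alpha\in(0,1/4)$ and let $\xi$ be standard normal with density $\varphi$. Define $z$, $a_\alpha$ and $\Gamma_\alpha$ by

$$\Pr(|\xi|>z)=\alpha,\qquad \Pr(|\xi|\le a_\alpha)=\alpha,\qquad \Gamma_\alpha=\frac{4}{e\,a_\alpha^2}.$$

### 2.1 Assumptions

**Assumption 1 (Data Generating Process).** *For $i=1,\dots,n$ and a known $M\ge1$,*

$$Y_i=\sum_{m=0}^M X_i^m g_m(Z_i)+\varepsilon_i,\qquad X_i=w(Z_i)'\gamma+\nu_i .$$

*The $\nu_i$ are i.i.d. with law $F$, mean zero and variance $\sigma^2>0$, and are independent of $(Z_j,\varepsilon_j)_{j\le n}$. The $Z_i$ are distinct. The map $w$ is known, and the $n\times d$ matrix $W$ with rows $w(Z_i)'$ has rank $d$, where $1\le d\le n/2$.*

We condition on $(Z_j,\varepsilon_j)_{j\le n}$ throughout. Then $Y_i=p_i(\nu_i)$, where $p_1,\dots,p_n$ are fixed and completely arbitrary polynomials of degree at most $M$.

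The first stage is the case of known functional form in Section 3.1 of Schäper (2025). If $\nu$ is observed, as in an experiment, any $r$ is allowed: replace $X$ by $\nu$ and set $w=1$. Independence of $\nu$ and $\varepsilon$ replaces that paper's condition $E[\varepsilon\mid X,Z]=0$.

**Assumption 2 (Moments of the Error).** *$E[(\nu_i/\sigma)^j]=E[\xi^j]$ for $j=1,\dots,M+1$.*

This is equivalent to Assumption 2 of Schäper (2025).

**Assumption 3 (Density Envelope).** *$\nu_i/\sigma$ has a density $f\le\kappa\varphi$ for a known $\kappa\ge1$.*

Normal errors correspond to $\kappa=1$. The Gaussian and uniform mixtures in Schäper (2025) satisfy the assumption with a larger $\kappa$.

### 2.2 Estimand

Following the design-based approach (Abadie et al., 2020), we target the APE of the units in the sample:

$$\theta_n=\frac1n\sum_{i=1}^nE[p_i'(\nu_i)].$$

Under Assumption 2, $E[p_i'(\nu_i)]=E[\nu_ip_i(\nu_i)]/\sigma^2$. This is the R-OLS identity, and it can be checked on monomials.

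The population APE is out of reach without further restrictions. Even if $M=1$ and every unit's slope were observed, it would be an unrestricted mean, to which Bahadur and Savage (1956) applies.

### 2.3 Example: $M=1$

Take a single unit with $Y=c+\theta\nu$ and $\nu\sim N(0,1)$. Whatever $c$ is, $\Pr(|Y|<a_\alpha|\theta|)\le\alpha$. Hence $[-16|Y|,16|Y|]$ is a 95% interval for $\theta$, in the spirit of the one-observation intervals of Edelman (1990). The difficulty is to keep such a guarantee for $n$ different polynomials without paying for it in large samples.

## 3 Inference with OLS

Let $P$ be the projection onto the columns of $W$, and let $h=\max_iP_{ii}$ be the largest leverage. Without controls, $h=1/n$. Put $\hat\nu=(I-P)X$, $Q=\hat\nu'\hat\nu$ and $\hat\sigma^2=Q/n$. The R-OLS estimator, its residuals and its heteroscedasticity-robust standard error are

$$\hat\beta=\frac{\hat\nu'Y}{Q},\qquad \hat e=(I-P)Y-\hat\beta\hat\nu,\qquad \widehat{se}=\frac1Q\Big(\sum_i\hat\nu_i^2\hat e_i^2\Big)^{1/2}.$$

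With $R=\max_i|Y_i|$, define the closed interval

$$CI_K=\hat\beta\pm\Big(\sqrt{z\,\widehat{se}}+\sqrt{KhR/\hat\sigma}\Big)^2 .$$

Setting $K=0$ gives the usual interval.

**Theorem 1 (Finite-Sample Coverage).** *There is a finite $K$, depending only on $(M,\alpha,\kappa)$, such that under Assumptions 1–3*

$$\Pr(\theta_n\in CI_K)\ge1-\alpha$$

*for all $n$, $W$, $\gamma$, $F$ and $p_1,\dots,p_n$. One can take $K\le(CM)^{M/2}$ with $C=C(\alpha,\kappa)$. For $\kappa=1$ one can take $K\le\{(\Gamma_\alpha+o(1))M\}^{M/2}$ as $M\to\infty$.*

All proofs are in Appendix A. The error of the normal approximation is controlled by the size of the largest response curve, which is in turn controlled by $R$ with high probability. The second step uses only a few units, so the event on which it fails is independent of the approximating normal variable. This is why the critical value $z$ needs no adjustment.

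**Remark 1 (Length in large samples).** Fix $M$ and suppose the units are sampled i.i.d. Assume $E[Y^4]<\infty$, $E|w(Z)|^8<\infty$, a non-singular $E[ww']$ and a positive asymptotic variance. Then $R=o_p(n^{1/4})$ and $h=o_p(n^{-3/4})$. The lengths of $CI_K$ and $CI_0$ therefore have a ratio tending to one in probability. These moment conditions play no part in coverage.

## 4 Lower Bounds

### 4.1 A Hidden Unit

Set $\sigma=1$ and allow procedures to know $F$ and $\gamma$. Call a measurable confidence set $\mathcal C$ *honest* if it covers $\theta_n$ with probability at least $1-\alpha$ for all $p_1,\dots,p_n$ of degree at most $M$.

We evaluate length on a benign benchmark. Under $\Pr_0$, the $Y_i$ are i.i.d. $N(0,1)$ and independent of the treatment. With $|\mathcal C|$ denoting Lebesgue measure, define

$$\mathcal L_F(n,M)=\inf_{\mathcal C\text{ honest}}E_0|\mathcal C|.$$

**Lemma 1 (Hidden Unit).** *Let $q$ be a polynomial of degree at most $M$ with $E|q'(\nu)|<\infty$. Suppose $|q|\le1$ on a set of $F$-probability $\pi>0$. Then for every $\rho>0$,*

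$$\mathcal L_F(n,M)\ge\frac{2\rho\,|E q'(\nu)|}{n}\left(1-\frac\alpha\pi-\frac12\sqrt{\frac{e^{\rho^2}}{n\pi}}\right).$$

The lemma is a quantitative form of the Bahadur–Savage argument. One unit's response contains the term $\rho q$, and with probability $\pi$ its outcome looks ordinary.

**Remark 2 (Role of the envelope).** Assumption 3 cannot simply be dropped. A fair sign $\nu=\pm1$ satisfies Assumption 2 for $M\le2$. Taking $q(x)=t(x-1)$, a small $\rho$ and $t\to\infty$ gives $\mathcal L_F(n,M)=\infty$ for all $n\ge2$.

### 4.2 Errors with Normal Moments

Write

$$\mathcal R(\Gamma)=\frac1{\sqrt n}+\frac{\sqrt{\log n}}{n}(\Gamma M)^{M/2}.$$

**Theorem 2 (Price of the Degree).** *Let Assumptions 1 and 2 hold. The positive constants $c$, $C$ and $n_0$ below do not depend on $n$, $M$ or $F$.*

1. *For all $n\ge2$, $\mathcal L_F(n,M)\ge c\,\mathcal R(1/3)$.*
2. *Under Assumption 3 and for $n\ge8$, $\mathcal L_F(n,M)\le C\,\mathcal R(C)$ with $C=C(\alpha,\kappa)$.*
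3. *Let $F$ be normal and fix $0<\Gamma_-<\Gamma_\alpha<\Gamma_+$. For all $n\ge n_0$ and all $M$,*

$$c\,\mathcal R(\Gamma_-)\le\mathcal L_F(n,M)\le C\,\mathcal R(\Gamma_+).$$

*If $nh$ is bounded, $CI_K$ attains both upper bounds up to a constant factor, using no knowledge of $\gamma$, $\sigma$ or $F$ beyond the assumptions.*

**Corollary 1 (Largest Usable Degree).** *Let Assumptions 1–3 hold with fixed $\kappa$, and let $M\sim\zeta\log n/\log\log n$ with $\zeta>0$. Then*

$$\mathcal L_F(n,M)=n^{\max\{-1/2,\ \zeta/2-1\}+o(1)}.$$

*If $\zeta<1$ and $nh$ is bounded, then $E_0|CI_K|\le(2z+o(1))/\sqrt n$.*

Root-$n$ length is lost beyond $\zeta=1$, and expected length diverges beyond $\zeta=2$. Part 1 also settles the limit $M\to\infty$. With normal errors, a set that is honest for all degrees has infinite expected length at every $n\ge2$. Residual diagnostics cannot help, since the bound holds when $\nu$ is observed and known to be normal.

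### 4.3 Other Errors

**Theorem 3 (Best Design).** *Let Assumption 1 hold.*

1. *If $F$ is continuous with finite moments, then for $n\ge n_0(\alpha)$,*

$$\mathcal L_F(n,M)\ge c(\alpha)\big(n^{-1/2}+4^M\sqrt{\log n}/n\big).$$

2. *Let $F$ be the standardised version of the density proportional to $(1-x^2)^4$ on $[-1,1]$. Then for $n\ge2$ and some $C=C(\alpha)$,*

$$\mathcal L_F(n,M)\le C\big(n^{-1/2}+C^M\sqrt{\log n}/n\big).$$

Each design is evaluated at its own APE. Part 2 replaces R-OLS by weighting with the score of the density, as in Stoker (1986). The moment conditions that justify plain least squares thus lower the largest usable degree by a factor of order $\log\log n$.

## 5 Numerical Illustration

The lower bound matters at small degrees. Take normal errors, $\alpha=0.05$ and $n=5000$, the largest sample size simulated in Schäper (2025). On the benchmark, the usual interval has length about $0.055$.

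Apply Lemma 1 with $\rho=1.5$ and $q(x)=T_M(10x)$, where $T_M$ is the Chebyshev polynomial. Here $\pi=\Pr(|\xi|\le0.1)\approx0.0797$.

| $M$ | $E[q'(\nu)]$ | Lower bound on expected length |
|---|---|---|
| 1 | 10 | 0.0017 |
| 3 | 11,970 | 2.1 |
| 5 | 23,940,050 | 4,200 |

Guarding against arbitrary cubic responses already costs at least 38 times the usual length.

## 6 Conclusion

Under Assumptions 1–3, R-OLS supports finite-sample inference on the sample APE with no restriction on the size of the outcomes. The price grows like $M^{M/2}$, and no other procedure avoids it.

The results have two limitations. We determine the growth of $K$ but do not compute a numerical value suitable for applications. We also do not cover a first stage estimated by machine learning.

## References

Abadie, A., Athey, S., Imbens, G. W., and Wooldridge, J. M. (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica*, 88(1):265–296.

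Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27(4):1115–1122.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8(3):233–248.

Derumigny, A., Girard, L., and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

D'Haultfœuille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. *Quantitative Economics*, 15(1):27–87.

Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *The American Statistician*, 44(4):285–287.

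Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4):1672–1689.

Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. *Journal of Econometrics*, 177(1):75–84.

Harshaw, C., Sävje, F., and Wang, Y. (2022). A general design-based framework and estimator for randomized experiments. arXiv:2210.08698.

Klyne, H. and Shah, R. D. (2023). Average partial effect estimation using double machine learning. arXiv:2308.09207.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association*, 56(295):549–567.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28(3):756–778.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

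Schäper, J. (2025). Residualised treatment intensity and the estimation of average partial effects. arXiv:2502.10301.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica*, 54(6):1461–1481.

## Appendix A. Proofs

Rescaling the treatment rescales $\theta_n$ and $CI_K$ by the same factor, so we set $\sigma=1$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $|\cdot|$ for the Euclidean norm of a vector and $\circ$ for the entrywise product. Polynomials inside norms are evaluated at $\nu$, and

$$\|p\|_*=E[(1+|\nu|)\,|p(\nu)|].$$

Until the end of the proof of Theorem 1, $C$ denotes constants that depend only on $\kappa$.

We use two published results.

* **Remez inequality** (Borwein and Erdélyi, 1995, Section 5.1). If $q$ has degree at most $m$ and $\mathcal E$ is a subset of positive measure of a bounded interval $\mathcal I$, then $\sup_{\mathcal I}|q|\le(4|\mathcal I|/|\mathcal E|)^m\sup_{\mathcal E}|q|$.
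* **Mean central limit theorem** (Goldstein, 2010). Let $x_i$ be independent and centred, with $s^2=\sum Ex_i^2>0$. The Wasserstein-1 distance between $\sum x_i$ and $N(0,s^2)$ is at most $\sum E|x_i|^3/s^2$.

Lemmas 2 and 3 are of a type familiar for log-concave laws (Carbery and Wright, 2001). We need them under Assumptions 2 and 3, and the second with its exact growth rate.

**Lemma 2 (Moment Comparison).** *Under Assumptions 2 and 3, every polynomial $q$ of degree at most $M+1$ satisfies $\|q\|_4\le C^M\|q\|_1$.*

**Proof.** Let $J=\lfloor(M+1)/2\rfloor$ and consider the probability density

$$f_J(x)=\frac{\varphi(x)}{c_J}\sum_{j=0}^J\frac{(x^2/2)^j}{j!},\qquad c_J=\sum_{j=0}^J\binom{2j}{j}4^{-j}.$$

Since $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$, we have $c_J\ge\sqrt{J+1}$. Hence $f_J\le\varphi(0)/c_J\le M^{-1/2}$. As a mixture of the densities proportional to $x^{2j}\varphi$, $f_J$ has second moment at most $2J+1\le3M$.

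Assumption 2 gives $\int(f/\varphi)f_J=1$. Because $f/\varphi\le\kappa$, the set $\{f\ge\varphi/2\}$ has $f_J$-mass at least $1/(2\kappa)$. Put $U=\sqrt{12\kappa M}$ and $\mathcal E=\{f\ge\varphi/2\}\cap[-U,U]$. By Chebyshev's inequality, $\mathcal E$ has $f_J$-mass at least $1/(4\kappa)$, so $|\mathcal E|\ge\sqrt M/(4\kappa)$.

On $\mathcal E$ we have $f\ge\varphi(U)/2\ge C^{-M}$. By Markov's inequality, $|q|\le C^M\|q\|_1$ on a subset of $\mathcal E$ with at least half its measure. Apply the Remez inequality on the smallest interval containing $x$ and $[-U,U]$:

$$|q(x)|\le C^M\|q\|_1(1+|x|/\sqrt M)^{M+1}\le C^M\|q\|_1\,e^{2\sqrt M|x|}.$$

Finally, $Ee^{8\sqrt M|\nu|}\le2\kappa e^{32M}$. ∎

**Lemma 3 (Small Values).** *Let Assumption 3 hold, and let $a>0$ and $U\ge1$ satisfy $\kappa\{\Pr(|\xi|\le a)+\Pr(|\xi|>U)\}\le\pi$. Put*

$$D=\kappa\,(2/a)^M\,E(|\xi|+2U)^{M+1}.$$

*Then $\Pr(|p(\nu)|<\|p\|_*/D)\le\pi$ for every $p$ of degree at most $M$. Moreover, $D^{2/M}/M\to4/(ea^2)$ as $M\to\infty$.*

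**Proof.** Suppose $\Pr(|p(\nu)|\le t)>\pi$. Then $\{|x|\le U:|p(x)|\le t\}$ has normal probability above $\Pr(|\xi|\le a)$, and hence Lebesgue measure at least $2a$. The Remez inequality gives $|p(x)|\le t\{2(|x|+2U)/a\}^M$ for all $x$, so $\|p\|_*\le Dt$. Thus $\Pr(|p(\nu)|\le t)\le\pi$ for every $t<\|p\|_*/D$. The limit follows from $\|\xi\|_{M+1}\sim\sqrt{M/e}$ and Minkowski's inequality. ∎

**Lemma 4 (Sums).** *Consider at most $n$ independent variables $t_i$, and put $\bar t_i=t_i-Et_i$. Suppose $\|t_i\|_1\le B$, $\|t_i\|_4\le\eta\|t_i\|_1$ and $\|\bar t_i\|_4\le\eta\|\bar t_i\|_1$. Let $S=\sum\bar t_i$, $s^2=ES^2$ and $V_0=(\sum t_i^2)^{1/2}$. There is a standard normal $\xi$, a function of $S$ and an independent uniform variable, such that*

$$E|S-s\xi|\le2\eta^3B,\qquad E(s-V_0)_+\le\eta^2B,\qquad s\le\sqrt n\,\eta B.$$

**Proof.** The case $s=0$ and the last bound are immediate. We have $E|\bar t_i|^3\le\eta^3\|\bar t_i\|_1^3\le2\eta^3B\,E\bar t_i^2$. The mean central limit theorem and the quantile coupling give the first bound.

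Likewise $Et_i^4\le\eta^4B^2Et_i^2$. With $v^2=EV_0^2\ge s^2$,

$$E(s-V_0)_+\le E|v-V_0|\le\frac{E|v^2-V_0^2|}{v}\le\frac{(\sum Et_i^4)^{1/2}}{v}\le\eta^2B.\qquad∎$$

**Lemma 5 (Widening).** *Let $0\le\pi<\alpha$ and $\delta=(\alpha-\pi)/2$. There is a constant $C_*=C_*(\alpha,\pi)$ with the following property. Let $N$, $V\ge0$ and $H\ge0$ be random variables. Let $\xi$ be standard normal and independent of an event $A$ with $\Pr(A)\ge1-\pi$. For constants $s\ge0$ and $L>0$, put $\lambda=\sqrt{L/s}\in(0,\infty]$ and*

$$\Delta=|N-s\xi|+z(s-V)_+ .$$

*If $E\Delta\le L$ and $\Pr(A\cap\{H<C_*L\})\le\delta\min(1,\lambda)$, then*

$$\Pr\big(|N|>(\sqrt{zV}+\sqrt H)^2\big)\le\alpha.$$

**Proof.** Let $\Psi(x)=\Pr(|\xi|>z+x)$ and $\omega=\alpha-\Psi(1)>0$. The function $\Psi$ is 1-Lipschitz. It is convex and decreasing on $[0,\infty)$, so $\Psi(x)\le\alpha-\omega\min(x,1)$ there. Set

$$\lambda_0=\min\Big(\frac z2,\frac\omega6\Big),\qquad C_*=\max\Big\{\frac{1+\lambda_0^{-2}}{\delta},\frac{18}{z\omega^2}\Big\}.$$

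*Case $\lambda>\lambda_0$.* Here $E|N|\le L+s\le L(1+\lambda_0^{-2})$. Failure implies $|N|>H$. Its probability is therefore at most $\pi+\delta+E|N|/(C_*L)\le\alpha$.

*Case $\lambda\le\lambda_0$.* Discard the events $\{\Delta>\lambda s\}$ and $A\cap\{H<C_*L\}$, whose total probability is at most $2\lambda$. Outside them,

$$V\ge s/2,\qquad |N|-zV\le s(|\xi|-z+\lambda).$$

Failure implies $|N|-zV>2\sqrt{zVH}$. On $A^c$ it therefore requires $|\xi|>z-\lambda$. On $A$ we have $2\sqrt{zVH}\ge s\lambda\sqrt{2zC_*}\ge6s\lambda/\omega$, so it requires $|\xi|>z-\lambda+6\lambda/\omega$. By independence, the failure probability is at most

$$2\lambda+\Pr(A^c)(\alpha+\lambda)+\Pr(A)(\alpha-6\lambda+\lambda)\le\alpha,$$

because $\Pr(A)\ge1/2$. ∎

**Proof of Theorem 1.** Let $\Lambda=nh$, so that $\Lambda\ge d\ge1$. Define the seminorm

$$V(y)=|\hat\nu\circ(I-P-\hat\nu\hat\nu'/Q)y|,$$

and put $N=\hat\nu'Y-\theta_nQ$, $V=V(Y)$ and $H=K\Lambda R\hat\sigma$. Coverage is the event $|N|\le(\sqrt{zV}+\sqrt H)^2$. We verify the conditions of Lemma 5.

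*Step 1: the denominator.* The joint density of $\nu$ is at most $\kappa^n$ times the normal density, under which $Q\sim\chi^2_{n-d}$. Apply Markov's inequality to $e^{-Q/(2t)}$ and use $n-d\ge n/2$. For $0<t\le1$ this gives

$$\Pr(\hat\sigma^2\le t)\le\kappa^ne^{n/2}t^{(n-d)/2}\le(e^2\kappa^4t)^{n/4}.\tag{1}$$

*Step 2: the largest units.* Order the units so that $b_i=\|p_i\|_*$ is non-increasing. We may assume $b_1>0$, as otherwise $\hat\beta=\theta_n=0$. Fix an integer $k\ge1$, to be chosen in Step 4. Let $G=\{i:i\le k\}$ and $b=b_{k+1}$, with $b=0$ if $n\le k$. Split

$$Y=Y^G+Y^o,\qquad\theta_n=\theta^G+\theta^o,\qquad N=N^G+N^o$$

into the contributions of the polynomials inside and outside $G$.

For all $i$ and $j$ we have $E[\hat\nu_j^2\mid\nu_i]\le1+\nu_i^2$. Since $n|\theta^G|\le kb_1$ and $EQ\le n$, it follows that $E|N^G|\le2kb_1$.

Let $\iota_i$ be the $i$-th unit vector. As $|\hat\nu\circ\hat\nu|\le Q$, we have $V(\iota_i)\le2|\hat\nu_i|+|\hat\nu\circ P\iota_i|$. Hence $E[V(\iota_i)\mid\nu_i]\le3(1+|\nu_i|)$, and $EV(Y^G)\le3kb_1$.

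*Step 3: the other units.* Put $\mu=EY^o$, $u=Y^o-\theta^o\nu-P\mu$ and $t_i=\nu_iu_i$. Each $u_i$ is a polynomial of degree at most $M$ in $\nu_i$ alone. We have $PEu=0$, and Assumption 2 gives $\sum_{i=1}^nEt_i=0$. Direct calculation yields

$$N^o=\sum_{i=1}^n(t_i-Et_i)-(P\nu)'(Pu),\tag{2}$$

$$V(Y^o)=\big|\nu\circ u-(P\nu)\circ u-\hat\nu\circ Pu-(\hat\nu\circ\hat\nu)N^o/Q\big|.\tag{3}$$

Now $|\mu_i|\le b$, $|\theta^o|\le b$ and $|(P\mu)_i|\le\sqrt{P_{ii}}\,|\mu|\le\sqrt\Lambda\,b$. Therefore $\|u_i\|_*\le5\sqrt\Lambda\,b$ and $\|u_i-Eu_i\|_1\le3b$.

Independent centred variables satisfy $\|\sum c_jx_j\|_4\le2|c|\max_j\|x_j\|_4$. Together with Lemma 2 and $Pu=P(u-Eu)$, this gives

$$\|\hat\nu_i\|_4\le C,\qquad\|(P\nu)_i\|_4\le C\sqrt{P_{ii}},$$

$$\|(Pu)_i\|_4\le C^Mb\sqrt{P_{ii}},\qquad\|u_i\|_4+\|t_i\|_4\le C^M\sqrt\Lambda\,b.$$

Since $\sum_iP_{ii}=d\le\Lambda$, each of $(P\nu)'(Pu)$, $|(P\nu)\circ u|$ and $|\hat\nu\circ Pu|$ has $L^2$ norm at most $C^M\Lambda b$. By (2), $\|N^o\|_2\le C^M\sqrt n\,\Lambda b$.

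Use (1) with $t=1/(16e^2\kappa^4)$, together with $|\hat\nu\circ\hat\nu|\le Q$, to obtain

$$E\big[|\hat\nu\circ\hat\nu|^2/Q^2\big]\le C/n+2^{-n}.$$

By the Cauchy–Schwarz inequality, the last vector in (3) has expected norm at most $C^M\Lambda b$.

Apply Lemma 4 to $(t_i)_{i\notin G}$, with $B=5\sqrt\Lambda\,b$ and with $\eta=C^M$ from Lemma 2. The resulting $\xi$ is independent of $(\nu_i)_{i\in G}$. The terms of (2) with $i\in G$ contribute at most $2kB$ in $L^1$. Also $|\nu\circ u|\ge V_0$ and $V\ge V(Y^o)-V(Y^G)$. Collecting these bounds,

$$E\Delta\le L:=(1+z)\,k\,(5b_1+C_0^M\Lambda b),\qquad s\le\sqrt n\,L.\tag{4}$$

The constant $C_0\ge1$ depends only on $\kappa$. In particular, it does not depend on $k$.

*Step 4: an observable bound on $L$.* Choose $\pi_1,\pi_2\in(0,1)$ and $k$ such that $\pi:=\pi_1+\pi_2^k<\alpha$. Let $D_1$ and $D_2$ be constants from Lemma 3 for $\pi_1$ and $\pi_2$, and put

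$$A=\{|Y_1|\ge b_1/D_1\}\cap\{\max_{i\in G}|Y_i|\ge b/D_2\}.$$

This event is independent of $\xi$. Since $b_i\ge b$ on $G$ and the units are independent, $\Pr(A^c)\le\pi$.

Take $\delta$ and $C_*$ from Lemma 5, and define $c_0>0$ by $e^2\kappa^4c_0^2=\delta^4/2$. By (1) and (4),

$$\Pr(\hat\sigma<c_0)\le\delta n^{-1/4}\le\delta\min(1,\lambda).$$

On $A\cap\{\hat\sigma\ge c_0\}$ we have $H\ge C_*L$, provided that

$$K=C_*c_0^{-1}(1+z)\,k\,(5D_1+C_0^MD_2).$$

Lemma 5 now gives coverage.

*Step 5: the size of $K$.* Taking $k=1$ and $\pi_1=\pi_2=\alpha/3$, Lemma 3 bounds $K^{2/M}/M$ by a constant depending only on $(\alpha,\kappa)$.

For $\kappa=1$, fix $a<a_\alpha$. With $U$ large, Lemma 3 applies to $a$ with some $\pi_1<\alpha$. It also applies to $C_0a$ with some $\pi_2<1$. Choose $k$ so that $\pi_1+\pi_2^k<\alpha$. None of these choices depends on $M$.

Both $D_1$ and $C_0^MD_2$ then equal $\{(4/(ea^2)+o(1))M\}^{M/2}$, and so does $K$. Letting $a$ increase to $a_\alpha$ sufficiently slowly with $M$ completes the proof. ∎

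**Proof of Lemma 1.** Let $\mathcal E$ be the set in the statement and fix $|v|\le\rho$. Draw $\varepsilon_i$ i.i.d. $N(0,1)$ and a uniform index $j$, all independently of $\nu$. Set $p_j=\varepsilon_j+vq$ and $p_i=\varepsilon_i$ for $i\ne j$.

For every draw, $\theta_n$ equals $t=vEq'(\nu)/n$. An honest set therefore excludes $t$ with probability at most $\alpha$ under this mixture. The likelihood ratio of the mixture to $\Pr_0$ is at least

$$\ell=\frac1n\sum_i1\{\nu_i\in\mathcal E\}\exp\{vq(\nu_i)Y_i-v^2q(\nu_i)^2/2\}.$$

Under $\Pr_0$, $\ell$ has mean $\pi$ and variance at most $\pi e^{\rho^2}/n$. Since $E_0(\pi-\ell)_+=E_0|\pi-\ell|/2$,

$$\alpha\ge E_0[\ell\,1\{t\notin\mathcal C\}]\ge\pi\Pr\nolimits_0(t\notin\mathcal C)-\tfrac12\sqrt{\pi e^{\rho^2}/n}.$$

Rearrange and integrate over $t$, using the identity $E_0|\mathcal C|=\int\Pr_0(t\in\mathcal C)\,dt$ of Pratt (1961). ∎

**Proof of Theorem 2.** *Lower bounds.* First take $p_i(x)=\varepsilon_i+tx$ with $\varepsilon_i$ i.i.d. $N(0,1)$. The Kullback–Leibler divergence from $\Pr_0$ is $nt^2/2$. Pinsker's inequality gives $\Pr_0(t\in\mathcal C)\ge1-\alpha-\sqrt n|t|/2$. Integrating, for any $F$,

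$$\mathcal L_F(n,M)\ge2(1-\alpha)^2/\sqrt n.\tag{5}$$

This proves the lower bounds for $M$ below any fixed constant.

Let $m$ be the largest odd integer not exceeding $M$. The polynomial $T_m'$ is even, has leading coefficient $m2^{m-1}$ and has all its zeros in $(-1,1)$. Together with the standard bound on $[-1,1]$, this gives

$$T_m'(y)\ge m\{2(|y|-1)\}^{m-1}\ \text{ for }|y|>1,\qquad|T_m'(y)|\le m^2\ \text{ for }|y|\le1.\tag{6}$$

Take $q(x)=T_m(x/a)$, so that $|q|\le1$ on $[-a,a]$. By Assumption 2 and (6), for $m>a^2$,

$$Eq'(\nu)=Eq'(\xi)\ge\frac ma\left[\Big\{\frac{2(\sqrt m-a)}a\Big\}^{m-1}\Pr(|\xi|\ge\sqrt m)-m\right].$$

Since $\Pr(|\xi|\ge\sqrt m)=e^{-m/2+o(m)}$, the right-hand side equals $\{(4/(ea^2)+o(1))M\}^{M/2}$. Apply Lemma 1 with $\rho^2=\frac12\log n$ and $\pi=\Pr(|\nu|\le a)$.

For part 1, take $a=2$. Then $\pi\ge3/4$ by Chebyshev's inequality, and the bracket in Lemma 1 is at least $1/6$ for $n\ge2$. Moreover, $4/(ea^2)=1/e>1/3$.

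For part 3, take $a>a_\alpha$ with $4/(ea^2)>\Gamma_-$. Then $\pi>\alpha$, so the bracket is bounded away from zero for large $n$. In both cases, combining with (5) gives the claim.

*Upper bounds.* Under $\Pr_0$ we have $E_0[\hat e_i^2\mid X]\le1$, so $E_0[\widehat{se}\mid X]\le1/(\sqrt n\,\hat\sigma)$. Also $E_0[R\mid X]\le\sqrt{2\log2n}$. By the Cauchy–Schwarz inequality,

$$E_0|CI_K|\le2E[\hat\sigma^{-1}]\left\{(z/\sqrt n)^{1/2}+\big(Kh\sqrt{2\log2n}\big)^{1/2}\right\}^2.\tag{7}$$

For $n\ge8$, integrating (1) gives $E\hat\sigma^{-2}\le2e^2\kappa^4$. Inserting the bounds on $K$ from Theorem 1 proves the claim about $CI_K$. A procedure that knows $\gamma$ can use $X-W\gamma$ and $w=1$, for which $h=1/n$. This bounds $\mathcal L_F$. ∎

**Proof of Corollary 1.** For each fixed $\Gamma>0$ we have $(\Gamma M)^{M/2}=n^{\zeta/2+o(1)}$. The first claim follows from parts 1 and 2 of Theorem 2.

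If $nh$ is bounded, so is $d=E|P\nu|^2$. Since $E\nu^4\le3\kappa$, it follows that $\hat\sigma\to1$ in probability. The bound on $E\hat\sigma^{-2}$ then gives $E\hat\sigma^{-1}\to1$. The second claim follows from (7). ∎

**Proof of Theorem 3.** *Part 1.* By Chebyshev's inequality, the quartiles $x_1<x_2<x_3$ of $F$ lie in $[-2,2]$. Write the shorter of $[x_1,x_2]$ and $[x_2,x_3]$ as $[x_0-a,x_0+a]$. This interval has probability $\pi=1/4>\alpha$. Moreover, $a\le1$ and $\Pr(|\nu-x_0|\ge3a)\ge1/4$.

With $m$ as above and $q(x)=T_m((x-x_0)/a)$, (6) gives

$$Eq'(\nu)\ge m(4^{m-1}-m)/4.$$

For $M\ge3$ this is at least a constant multiple of $4^M$. Apply Lemma 1 with $\rho^2=\frac12\log n$ and combine with (5), which also covers $M\le2$.

*Part 2.* By rescaling, we may work with the density on $[-1,1]$. Constants now depend only on $\alpha$. Let $\psi(x)=8x/(1-x^2)$ and $t_i=\psi(\nu_i)Y_i$. Integration by parts gives $Et_i=Ep_i'(\nu_i)$.

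Both $t_i$ and $t_i-Et_i$ have the form $v=q(\nu_i)/(1-\nu_i^2)$ with $q$ of degree at most $M+1$. The set $\{|q|\le2\|q\|_1\}$ has probability at least $1/2$. As the density is bounded, its Lebesgue measure in $[-1,1]$ is bounded below. The Remez inequality then yields

$$\|v\|_4\le C\sup_{[-1,1]}|q|\le C^M\|q\|_1\le C^M\|v\|_1.$$

Let $b=\max_i\sup_{[-1,1]}|p_i|$, and label the units so that the maximum is attained at $i=1$. We may assume $b>0$. The same use of the Remez inequality shows that $A=\{|Y_1|\ge b/C_1^M\}$ has probability at least $1-\alpha/2$ for a suitable $C_1$.

Put $N=\sum_i(t_i-Et_i)$, $V=(\sum_it_i^2)^{1/2}$ and $H=C_2^MR$. Apply Lemma 4 to $(t_i)_{i\ge2}$ with $B=b\,E|\psi(\nu)|$. This gives a $\xi$ independent of $A$ with $E\Delta\le L:=C^Mb$. For $C_2$ large enough, $H\ge C_*L$ on $A$. By Lemma 5, the interval

$$\frac1n\sum_it_i\pm\frac1n\big(\sqrt{zV}+\sqrt H\big)^2$$

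is honest. The length bound follows from $E_0V\le\sqrt{nE\psi(\nu)^2}$ and $E_0R\le\sqrt{2\log2n}$. ∎
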